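# Random relaxation accelerates the self-adaptive stepsize: an asymptotic square-root rate without inertia for affine split problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the norm-free stepsize of self-adaptive methods for split problems when its relaxation parameters $\rho_n$ are drawn independently from a fixed law and no inertial term is used. For consistent affine split feasibility problems in real Hilbert spaces with finite condition number $\kappa$, we prove that the simultaneous form of the method satisfies
$$\limsup_{n\to\infty}\|x_n-\hat x\|^{1/n}\le \exp\big(-(c+o(1))/\sqrt\kappa\big)\quad\text{almost surely}.$$
Here $o(1)\to0$ as $\kappa\to\infty$, uniformly in the dimension, the operator and the starting point. We treat two kinds of law. If $\rho_n$ is uniform on $(0,4)$, then $c>0.58$. If $\rho_n$ has a density that is Lipschitz on $\mathbb R$ and positive exactly on $(0,2)$, then $c=2-2\,\mathbb E\sqrt{1-\rho_n/2}$, which can be arbitrarily close to the conjugate gradient constant $2$. In both cases $c$ is sharp. The same bound holds for the randomly relaxed steepest descent method of Raydan and Svaiter on strongly convex quadratics. For laws of the second kind, it also holds for Polyak's stepsize on smooth convex functions with a strongly positive Hessian at the minimizer. The results are asymptotic: we do not estimate how many steps pass before the rate sets in.

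*2020 Mathematics Subject Classification.* Primary: 47J25, 65K05; Secondary: 65F10, 60J05.

*Key words and phrases.* Split feasibility problem, self-adaptive stepsize, Polyak stepsize, random relaxation, acceleration.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_i$ a maximal monotone operator on $H_i$. The Split Variational Inclusion Problem of Moudafi [15] asks for a point of
$$\Gamma=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$
Write $J_i=(I+B_i)^{-1}$ and
$$g(x)=\tfrac12\|(I-J_2)Ax\|^2,\qquad h(x)=\tfrac12\|(I-J_1)x\|^2,$$
$$F(x)=A^*(I-J_2)Ax,\qquad H(x)=(I-J_1)x .$$

The method of Byrne et al. [5] iterates $x\mapsto J_1(x-\tau F(x))$ with a stepsize restricted by $\|A\|$. For split feasibility problems, López et al. [14] avoided this norm by means of a stepsize of Polyak's type [17]. Tang [22] adapted it to inclusions as follows.

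**Algorithm 1.1.** For $\rho_n\in(0,4)$,
$$x_{n+1}=J_1(x_n-\tau_nF(x_n)),\qquad \tau_n=\frac{\rho_n\,g(x_n)}{\|F(x_n)\|^2+\|H(x_n)\|^2}.$$

Alakoya, Jolaoso and Mewomo [2] combined this step with inertial extrapolation and a viscosity term. They gave a strong convergence theorem, without a rate, and reported gains in numerical tests. In their scheme, as in many related ones, the stepsize removes $\|A\|$, inertia is meant to provide speed, and the choice of $\rho_n$ is left open. We ask how fast the self-adaptive stepsize is by itself.

Call $-\limsup\frac1n\log\|x_n-\hat x\|$ the *exponent* of a sequence converging to $\hat x$. On linear problems with condition number $\kappa$, the best fixed stepsize guarantees an exponent of about $2/\kappa$. The conjugate gradient method guarantees
$$\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac2{\sqrt\kappa},$$
and no Krylov subspace method guarantees more in all dimensions [16]. Polyak's stepsize reaches this rate when it is combined with adaptive inertia [9]. Without inertia, the rate is reached by Chebyshev stepsizes [23] and by arcsine distributed inverse stepsizes [3, 12, 20]. These schedules are built from the ends of the spectrum, which must be known or estimated.

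Much simpler rules have long been seen to be fast. Raydan and Svaiter [21] multiplied the steepest descent stepsize by a random number in $(0,2)$ and observed a large improvement. Under-relaxed steepest descent is also fast, and apparently chaotic [7, 18]. To our knowledge, the exponents proved in arbitrary dimension for these rules, and for the self-adaptive stepsize, are of order $1/\kappa$. For a constant relaxation parameter this order cannot be improved in the worst case (Example 5.2). He et al. [11] proved such a statement for Polyak's stepsize, and showed that their worst-case orbit is unstable under rounding errors.

In this paper we prove that random relaxation changes the order to $1/\sqrt\kappa$. We consider $\rho_n$ that are independent and either uniform on $(0,4)$, or distributed with a Lipschitz density that is positive exactly on $(0,2)$.

- For consistent affine split feasibility problems with finite $\kappa$, the simultaneous form of Algorithm 1.1 has almost surely an exponent of at least $(c+o(1))/\sqrt\kappa$ as $\kappa\to\infty$. We determine the sharp constant $c$ (Theorem 3.9). When $B_1=0$, this form is Algorithm 1.1 itself.
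- The almost sure bound survives errors whose relative size tends to zero (Theorem 3.10).
- The bound holds for the method of Raydan and Svaiter on strongly convex quadratics (Corollary 4.1). For the laws on $(0,2)$, it holds for Polyak's stepsize on smooth convex functions with a strongly positive Hessian at the minimizer (Theorem 4.2).

The algorithm stores only the current iterate and uses no spectral information. We make no claim for general convex sets or general monotone operators.

Following Akaike [1] and Pronzato, Wynn and Zhigljavsky [19], we study the spectral measure of the normalized residual. As in Furstenberg and Kifer [8], the rate is controlled by the stationary laws of this Markov chain. We show that every slow ergodic law lives on measures with two atoms, by comparing growth rates in the manner of stochastic persistence theory [4]. On two atoms the chain is a singular perturbation of a random Boole map. For $\rho_n<2$ that map preserves the Cauchy law, under which the Rayleigh quotient has the arcsine distribution. The main work is to compute the effect of the perturbation on every other point of the spectrum.

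## 2. Preliminaries

For a measure $\omega$ and a Markov kernel $P$ we write $\omega\varphi=\int\varphi\,d\omega$ and $P\varphi(s)=\int\varphi(y)P(s,dy)$. Spaces of probability measures carry the weak topology.

**Lemma 2.1** (Harris' theorem [10]). *Suppose that $V\ge0$ and $PV\le\theta V+K$ with $\theta<1$. Suppose also that on every sublevel set of $V$ the measures $P(s,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant probability $\omega$. Moreover, there are $K'$ and $\theta'<1$ such that $|P^n\varphi-\omega\varphi|\le K'\theta'^{\,n}(1+V)$ whenever $|\varphi|\le1+V$.*

The drift inequality alone implies $\omega V\le K/(1-\theta)$ for every invariant probability $\omega$. If $P$ is also Feller and $V$ has compact sublevel sets, then an invariant probability exists.

**Lemma 2.2** (Choquet–Deny [6]). *Let $Y$ be a real random variable with a density. If $\psi$ is bounded and continuous, and $\psi(x)=\mathbb E\psi(x+Y)$ for all $x$, then $\psi$ is constant.*

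The next lemma follows from Doob's inequality on dyadic blocks.

**Lemma 2.3.** *If $S_n$ is a martingale with $S_0=0$ whose differences have second moments at most $v$, then $\mathbb P(\sup_{n\ge N}|S_n|/n>\delta)\le4v/(N\delta^2)$.*

**Lemma 2.4.** *Let $\omega_*(ds)=\frac2\pi(1+s^2)^{-1}ds$ on $(0,\infty)$.*

(i) *For $0<\gamma<1$, the map $s\mapsto|(1-\gamma)s-\gamma/s|$ preserves $\omega_*$.*

(ii) *$\int\log|1-a(1+s^{-2})|\,\omega_*(ds)=0$ for $0\le a\le1$.*

(iii) *$\int_0^\infty\log|1+at^{-2}|\,dt=\pi\sqrt{a^+}$ for real $a$, and $\int\log(1+a^2s^{-2})\,\omega_*(ds)=2\log(1+a)$ for $a\ge0$.*

For (i) see [13]. Part (ii) says that the arcsine law, which is the law of $s^2/(1+s^2)$, has constant logarithmic potential on $[0,1]$. The integrals in (iii) are classical.

## 3. Main result

We work under the following conditions.

**Condition A.**

(A1) $B_1$ and $B_2$ are the normal cone operators of closed affine subspaces $C\subset H_1$ and $D\subset H_2$, and $\Gamma=C\cap A^{-1}D\neq\emptyset$.

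(A2) Let $C_0,D_0$ be the parallel linear subspaces. The nonzero spectrum of
$$M=(I-P_{C_0})+A^*(I-P_{D_0})A$$
lies in $\Sigma=[\mu,L]$, where $\mu>0$. We put $\kappa=L/\mu$.

Such an interval exists whenever $M$ has closed range, and in particular in finite dimensions.

**Condition B.** We have $\rho_n=2\gamma_n$, where the $\gamma_n$ are independent copies of a random variable $\gamma$ with density $q$, and one of the following holds:

(B1) $\gamma$ is uniform on $(0,2)$;

(B2) $q$ is Lipschitz on $\mathbb R$, positive on $(0,1)$ and zero elsewhere.

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in H_1$ and set $n=0$.

**Step 1.** If $F(x_n)+H(x_n)=0$, stop. Otherwise draw $\rho_n$ and set
$$\tau_n=\frac{\rho_n\,(g(x_n)+h(x_n))}{\|F(x_n)+H(x_n)\|^2}.$$

**Step 2.** Set $x_{n+1}=x_n-\tau_n(F(x_n)+H(x_n))$, increase $n$ by one and go to Step 1.

For $z\in\Gamma$ we have $F(x)+H(x)=M(x-z)$ and $g(x)+h(x)=\frac12\langle M(x-z),x-z\rangle$. Let $\hat x=P_\Gamma x_0$, and assume $x_0\ne\hat x$. Then $x_n-\hat x\in(\ker M)^\perp$, and $v_n=M^{1/2}(x_n-\hat x)$ satisfies
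$$v_{n+1}=(I-\tau_nM)v_n,\qquad \tau_n=\gamma_n\frac{\|v_n\|^2}{\langle Mv_n,v_n\rangle}. \tag{1}$$

Let $\mathcal X$ be the compact space of probability measures on $\Sigma$. For $\nu\in\mathcal X$ put
$$m(\nu)=\int\lambda\,\nu(d\lambda),\qquad Z(\nu,\tau)=\int(1-\tau\lambda)^2\nu(d\lambda),\qquad \nu^\tau=\frac{(1-\tau\lambda)^2}{Z(\nu,\tau)}\,\nu .$$
Let $\nu_n$ be the spectral measure of $M$ at $v_n/\|v_n\|$, and let $Z_n=Z(\nu_n,\tau_n)$. Then
$$\tau_n=\frac{\gamma_n}{m(\nu_n)},\qquad \nu_{n+1}=\nu_n^{\tau_n},\qquad \|v_{n+1}\|^2=Z_n\|v_n\|^2,\qquad (1-\gamma_n)^2\le Z_n\le4\kappa^2. \tag{2}$$
Thus $(\nu_n)$ is a Feller Markov chain on $\mathcal X$, and it is unaffected by a rescaling of $\Sigma$. Let $\mathcal S$ be the compact convex set of its stationary laws. Fix a metric $d$ for the weak topology of laws on $\mathcal X$.

Define
$$k(t)=\mathbb E\log|1-\gamma t|,\qquad k_1(t)=tk'(t),\qquad \beta(\Lambda)=\mathbb E\sqrt{(1-\gamma\Lambda)^+},\qquad b=\beta(1).$$
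The function $\beta$ decreases strictly to $\beta(\infty)=0$. The letter $K$ will denote constants that depend only on $q$.

**Lemma 3.2.** *The function $k$ is locally absolutely continuous on $(0,\infty)$, and $k(1)<0$. Moreover:*

(i) *$|k(t)|\le K\min\{t,t^{1/8}\}$, and $k(t)-\log t$ has a finite limit at infinity. Also $|k(t)-k(t')|\le K(y+y^{3/4})$, where $y=|\log(t/t')|$.*

(ii) *For $\Lambda>0$,*
$$\int_0^\infty k\Big(\frac{\Lambda}{1+t^2}\Big)dt=\pi(\beta(\Lambda)-1),\qquad \int_0^\infty k\Big(\frac{\Lambda}{t^2}\Big)dt=0.$$

(iii) *Under* (B1), *$k(t)=\frac{2t-1}{2t}\log|2t-1|-1$ and $k_1(t)=\log|2t-1|-k(t)$. The function $k$ changes sign once, from negative to positive, at a point $t_0>2$.*

(iv) *Under* (B2), *$k_1$ is bounded and continuous, and it is negative on $(0,\Lambda_0]$ for some $\Lambda_0>1$. The function $x\mapsto k_1(1/x)$ is $\frac34$-Hölder on $(0,2]$.*

*Proof.* We have $k(1)<0$ because $|1-\gamma|<1$. The function $k$ is smooth on $[0,1/4]$ and vanishes at $0$. Also $k(t)=\log t+\ell(1/t)$, where $\ell=\log|\cdot|*q$. The convolution of $\log|\cdot|$ with a bounded, compactly supported function is locally $\frac34$-Hölder. This proves (i). Part (ii) follows from Lemma 2.4(iii) and Fubini's theorem.

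Under (B1), $2tk(t)=\int_0^{2t}\log|1-x|\,dx$. This decreases for $t<1$, increases to infinity for $t>1$, and equals $3\log3-4<0$ at $t=2$. This gives (iii).

Under (B2), $\ell'=\log|\cdot|*q'$ is locally $\frac34$-Hölder and $k_1(1/x)=1-x\ell'(x)$. For $t<1$, $k_1(t)=-\mathbb E\frac{\gamma t}{1-\gamma t}$ is negative and decreasing, so $k_1(1)<0$. This gives (iv). Local absolute continuity follows from these formulas in both cases. ∎

For a law $\Pi$ on $\mathcal X$ and $\lambda\in\Sigma$, put
$$\chi(\Pi)=\tfrac12\int\mathbb E\log Z\big(\nu,\gamma/m(\nu)\big)\,\Pi(d\nu),\qquad U_\Pi(\lambda)=\int k\big(\lambda/m(\nu)\big)\,\Pi(d\nu),$$
and $G_\Pi(\lambda)=U_\Pi(\lambda)-\chi(\Pi)$. These quantities are continuous in $(\Pi,\lambda)$. Here $\chi$ is the growth rate of the norm, and $G_\Pi(\lambda)$ is the relative growth rate of the component at $\lambda$.

With $\dot U_\Pi(\lambda)=\int k_1(\lambda/m(\nu))\,\Pi(d\nu)\in[-\infty,\infty)$, we have
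$$G_\Pi(\lambda_2)-G_\Pi(\lambda_1)=\int_{\lambda_1}^{\lambda_2}\dot U_\Pi(\lambda)\,\frac{d\lambda}\lambda. \tag{3}$$
By Lemma 3.2, $\dot U_\Pi(\lambda)$ is jointly upper semicontinuous, and it is jointly continuous for $\lambda>L/2$.

Let $\Pi_n=\frac1n\sum_{j<n}\delta_{\nu_j}$ and $w_n(\lambda)=\prod_{j<n}\big((1-\tau_j\lambda)^2/Z_j\big)$, so that $\nu_n=w_n\nu_0$.

**Lemma 3.3.** *Given $\delta,\alpha>0$, there is $N$ with the following property. For every $\nu_0\in\mathcal X$ and every Borel set $E$ with $\nu_0(E)\ge\alpha$, with probability at least $1-\delta$ we have, for all $n\ge N$:*

(i) *$d(\Pi_n,\mathcal S)\le\delta$ and $\big|\frac1{2n}\sum_{j<n}\log Z_j-\chi(\Pi_n)\big|\le\delta$;*

(ii) *$\frac1{2n}\log w_n\le G_{\Pi_n}+\delta$ on $\Sigma$;*

(iii) *$\inf_EG_{\Pi_n}\le\delta$.*

*Proof.* We apply Lemma 2.3 to finitely many martingales, whose differences have second moments bounded independently of $\nu_0$ and $E$.

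Let $P$ be the kernel of the chain. The compact set $\{\Pi:d(\Pi,\mathcal S)\ge\delta\}$ is covered by finitely many open sets $\{|\Pi(f-Pf)|>1\}$ with $f\in C(\mathcal X)$. Up to a bounded term, $n\Pi_n(f-Pf)$ is a martingale. So is $\frac12\sum_{j<n}\log Z_j-n\chi(\Pi_n)$. This proves (i).

For (ii), replace $\log|1-\tau_j\lambda|$ by the larger quantity $\log\max\{|1-\tau_j\lambda|,y\}$, with $y>0$ small. This increases the conditional expectation by at most $2\|q\|_\infty\kappa y$. The new function is Lipschitz in $\lambda$ with constant $2/(\mu y)$. It therefore suffices to control the corresponding martingales on a finite grid in $\Sigma$.

For (iii), let $\sigma$ be $\nu_0$ conditioned on $E$. Jensen's inequality gives $\sigma(\log w_n)\le\log(\sigma w_n)\le\log(1/\alpha)$. Since $\frac12\sigma(\log w_n)-n\,\sigma G_{\Pi_n}$ is a martingale, (iii) follows. ∎

### The chain on two atoms

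Let $\Sigma=[\varepsilon^2,1]$, and let $\mathcal E\subset\mathcal X$ be the set of measures carried by $\{\varepsilon^2,1\}$. Apart from the two Dirac measures, these are the measures $(\delta_{\varepsilon^2}+s^2\delta_1)/(1+s^2)$ with $0<s<\infty$. In this coordinate, (2) becomes
$$s'=s\,\frac{|m_\varepsilon(s)-\gamma|}{|m_\varepsilon(s)-\gamma\varepsilon^2|},\qquad m_\varepsilon(s)=\frac{\varepsilon^2+s^2}{1+s^2}. \tag{4}$$
Let $P_\varepsilon$ be this Feller kernel on $(0,\infty)$. It is also defined for $\varepsilon=0$, where $s'=|(1-\gamma)s-\gamma/s|$. We write $\omega_\varepsilon$ for an arbitrary invariant probability of $P_\varepsilon$. All estimates below are uniform in this choice.

**Lemma 3.4.** (i) *There are $\theta<1$ and $V(s)=s^{1/2}+Ks^{-1/2}$ such that $P_\varepsilon V\le\theta V+K$ for all small $\varepsilon\ge0$. In particular, $\omega_\varepsilon$ exists and $\omega_\varepsilon V\le K$.*

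(ii) *Lemma 2.1 applies to $P_0$, and $\omega_\varepsilon\to\omega_0$ as $\varepsilon\to0$.*

(iii) *Put $p_0=\int2q(m_0(s))\,m_0(s)s^{-1}\,\omega_0(ds)>0$. Let $\varepsilon\to0$ along a sequence. Suppose that Borel functions $\phi_\varepsilon$ converge locally uniformly on $(0,\infty)$ to a continuous function $\phi$, and that*
$$|\phi_\varepsilon(t)|\le \mathrm{const}\cdot\big(\min\{t^{-1/4},t^{-3/2}\}+\varepsilon^2\big). \tag{5}$$
*Then $\varepsilon^{-1}\int\phi_\varepsilon(s/\varepsilon)\,\omega_\varepsilon(ds)\to p_0\int_0^\infty\phi(t)\,dt$.*

*Proof.* (i) Write $m=m_\varepsilon(s)$. Since $|m-\gamma\varepsilon^2|\le m$, we have $s'\ge s|m-\gamma|/m$. Hence, for $a\in\{\frac14,\frac12\}$,
$$P_\varepsilon(s,(0,y])\le Ky\frac ms,\qquad \mathbb E(s')^{-a}\le K\Big(\frac ms\Big)^a,\qquad \frac ms\le\min\{s,s^{-1}\}+\frac{\varepsilon^2}s. \tag{6}$$
In particular, $\mathbb E(s')^{-1/2}\le K(1+\varepsilon s^{-1/2})$.

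For $s\le1$ we have $s'\le4s^{-1}|1-\gamma\varepsilon^2/m|^{-1}$, so $\mathbb E\sqrt{s'}\le Ks^{-1/2}$. For $s\ge1$ we have $s'/s=|1-\gamma|+O(s^{-2}+\varepsilon^2)$. Consequently, for small $\varepsilon$ and all $s$,
$$\mathbb E\sqrt{s'}\le\theta s^{1/2}+K_1s^{-1/2},$$
with a fixed $\theta\in[\frac12,1)$. The function $V=s^{1/2}+4K_1s^{-1/2}$ has the required property.

(ii) If $s\in[1/R,R]$ and $0<y<1/(2R)$, the equation $(1-\gamma)s-\gamma/s=y$ has its solution $\gamma$ in a fixed compact subset of $(0,1)$. Thus the density of $P_0(s,\cdot)$ is bounded below on $(0,1/(2R))$, and Lemma 2.1 applies. By (i) the family $(\omega_\varepsilon)$ is tight. For bounded continuous $f$, $P_\varepsilon f\to P_0f$ locally uniformly. Every limit point of $(\omega_\varepsilon)$ is therefore invariant for $P_0$.

(iii) By (4), as $\varepsilon\to0$,
$$\varepsilon^{-1}P_\varepsilon(s,(0,\varepsilon t])\to2t\,q(m_0(s))\,m_0(s)/s$$
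locally uniformly in $s$. By (6), and because probabilities are at most $1$, the left side is at most $Kt+K\sqrt{\varepsilon t/s}$. Integrating against $\omega_\varepsilon$ and using (i) and (ii), we obtain
$$\varepsilon^{-1}\omega_\varepsilon((0,\varepsilon t])\to p_0t,\qquad \varepsilon^{-1}\omega_\varepsilon((0,\varepsilon t])\le K(t+\sqrt t).$$
The limit gives convergence of the part of the integral where $\delta\le s/\varepsilon\le1/\delta$. By the bound and (5), summed over dyadic intervals, the rest is $O(\delta^{1/4}+\varepsilon)$. ∎

For $0<\lambda\le1$, put
$$\varphi_\lambda(s)=k(\lambda/m_0(s)),\qquad u(\lambda)=\omega_0\varphi_\lambda,\qquad c=\pi p_0(1-b).$$
By Lemma 3.2(i), $u$ is continuous and $u(0+)=0$. Also $u(1)=0$, since $\varphi_1=P_0\log-\log$.

**Lemma 3.5.** *Under* (B2), *$u=0$ on $(0,1]$ and $c=2(1-b)$. Under* (B1), *$u<0$ on $(0,\frac12]$ and $c>0.58$.*

*Proof.* Under (B2), Lemma 2.4 gives $\omega_0=\omega_*$ and $u=0$. The substitution $x=m_0(s)$ gives $p_0=\frac2\pi\int_0^1q=\frac2\pi$.

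Assume (B1). Then $(1-\gamma)s-\gamma/s$ is uniform on $(-s-2/s,\,s)$. So $\omega_0$ has a continuous nonincreasing density $p$, with $p(0)=p_0$ and
$$p(y)=\int_0^\infty\frac{s\,p(s)}{2(1+s^2)}\big(\mathbf 1_{\{y<s\}}+\mathbf 1_{\{y<s+2/s\}}\big)\,ds.$$
For $y<\sqrt8$ the second indicator is always $1$. Differentiation then gives $p(y)=p_0(1+y^2)^{-1/4}$ on this range.

Put $W(y)=(1+y^2)p(y)/p_0$ and $W_*=\inf_{y\ge\sqrt8}W(y)$. For $y\ge\sqrt8$, keep only the ranges $s<2/y$ and $s>y$ in the integral. This gives
$$\frac{p(y)}{p_0}\ge\frac14\int_0^{4/y^2}(1+x)^{-5/4}dx+\frac{W_*}{2(1+y^2)} .$$
By Jensen's inequality, the first term is at least $(5/4)^{-5/4}y^{-2}\ge\frac34y^{-2}$. Hence $W_*\ge\frac34+\frac12W_*$, that is, $W_*\ge\frac32$.

Let $\lambda\le\frac12$. By Lemma 3.2(iii), $\varphi_\lambda$ is positive before and negative after the point $y_0$ where $m_0(y_0)=\lambda/t_0<\frac14$. We have $W(y_0)=(1+y_0^2)^{3/4}<\frac43$. Thus $W-W(y_0)$ is negative before $y_0$ and positive after it. Since $\gamma\lambda\le1$, Lemma 2.4(ii) gives $\omega_*\varphi_\lambda=0$. Therefore
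$$u(\lambda)=p_0\int_0^\infty\varphi_\lambda(y)\,\frac{W(y)-W(y_0)}{1+y^2}\,dy<0.$$

Finally, $u(1)=0$, $p\le p_0$ and Lemma 2.4(iii) give
$$1=\frac12\int_0^\infty\Big(1+\frac1{1+s^2}\Big)\log\Big(1+\frac2{s^2}\Big)p(s)\,ds\le\frac{\pi p_0}2\big(\sqrt2+\log(1+\sqrt2)\big).$$
Since $b=\frac13$, it follows that $c\ge\frac43\big(\sqrt2+\log(1+\sqrt2)\big)^{-1}>0.58$. ∎

Under (B2), all spectral components are neutral in the limit $\varepsilon=0$. Their fate is decided at order $\varepsilon$, which the next lemma allows us to compute.

**Lemma 3.6.** *As $\varepsilon\to0$, we have $\omega_\varepsilon\varphi=o(\varepsilon)$, uniformly over Borel functions with $|\varphi(s)|\le s^{-1/4}$ and $\omega_0\varphi=0$.*

*Proof.* By Lemma 2.1, $\Psi=\sum_{n\ge0}P_0^n\varphi$ satisfies $\Psi-P_0\Psi=\varphi$ and $|\Psi|\le KV$. Consequently,
$$\omega_\varepsilon\varphi=\int\phi_\varepsilon(s/\varepsilon)\,\omega_\varepsilon(ds),\qquad\text{where }\ \phi_\varepsilon(t)=\big((P_\varepsilon-P_0)\Psi\big)(\varepsilon t).$$
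We allow $\varphi$ to vary with $\varepsilon$, and verify the hypotheses of Lemma 3.4(iii) with $\phi=0$.

*Step 1: $|\Psi(s)|\le K+s^{-1/4}$.* Consider the chain $(s_n)$ with kernel $P_0$. By Fatou's lemma,
$$\liminf_{s\to\infty}s^{1/4}\,\mathbb E\min\{1,(s')^{-1/4}\}\ge\mathbb E|1-\gamma|^{-1/4}>1 .$$
So there are $R>1$ and $\delta>0$ such that, for $s>R$,
$$\mathbb E\min\{1,(s')^{-1/4}\}\ge(1+\delta)s^{-1/4},\qquad P_0V(s)\le(1-\delta)V(s).$$
Start at $s>R$ and let $T$ be the entrance time into $(0,R]$. The first inequality gives $\mathbb E\sum_{n<T}s_n^{-1/4}\le1/\delta$. The second gives $\mathbb E[V(s_n);T>n]\to0$. Optional stopping now yields
$$\Psi(s)=\mathbb E\sum_{n<T}\varphi(s_n)+\mathbb E\Psi(s_T).$$
The first term is bounded by $1/\delta$. By (6),
$$\mathbb E|\Psi(s_T)|\le K\,\mathbb E\sum_{n<T}s_{n+1}^{-1/2}\le K\,\mathbb E\sum_{n<T}s_n^{-1/2}\le K.$$
Thus $|\Psi|\le K(1+s^{-1/2})$ everywhere. By (6) again, $P_0\Psi$ is bounded, and the claim follows from $\Psi=\varphi+P_0\Psi$.

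*Step 2: the bound (5).* For $t\le2$, it follows from Step 1 and (6).

Let $t\ge2$, $s=\varepsilon t$ and $\xi=(t^{-2}+\varepsilon^2)/(1-\varepsilon^2)$. Then $\xi\le\frac12$ for small $\varepsilon$. Formula (4) can be rewritten as
$$s'=|(1-\tilde\gamma)s-\tilde\gamma/s|,\qquad \tilde\gamma=\frac{\gamma}{1+(1-\gamma)\xi}.$$
The density of $\tilde\gamma$ at $x>0$ is
$$q\Big(\frac{x(1+\xi)}{1+x\xi}\Big)\frac{1+\xi}{(1+x\xi)^2}.$$
Under either (B1) or (B2), this differs from $q(x)$ by at most $K\xi$ on $(0,2)$. Hence also $\mathbb P(\tilde\gamma\ge2)\le K\xi$, and on this event $s'\ge1$. Since $s+1/s\ge2$, Step 1 gives
$$\int_0^2\big|\Psi\big(|(1-x)s-x/s|\big)\big|\,dx\le K.$$
Therefore $|\phi_\varepsilon(t)|\le K\xi$, which implies (5).

*Step 3: $\phi_\varepsilon\to0$ locally uniformly.* Take $\varepsilon_j\to0$, $t_j\to t>0$ and any admissible pairs $(\varphi^{(j)},\Psi_j)$. It suffices to show that $\phi_{\varepsilon_j}(t_j)\to0$ along a subsequence.

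Put $y_j=\varepsilon_jt_j$ and $\psi_j(x)=\Psi_j(x/y_j)$. By Step 1, a subsequence of $(\psi_j)$ converges weakly in every $L^2(0,N)$ to a bounded function $\psi$. If $x_j\to x>0$, then
$$\psi_j(x_j)=\varphi^{(j)}(x_j/y_j)+\mathbb E\,\psi_j\big(|(1-\gamma)x_j-\gamma y_j^2/x_j|\big).$$
The first term tends to zero. The densities of the random arguments have a common bounded support, and they converge in $L^2$ to the density of $|1-\gamma|x$. Hence $\psi_j$ converges locally uniformly to the bounded continuous function $x\mapsto\mathbb E\psi(|1-\gamma|x)$. This function equals $\psi$ almost everywhere. By Lemma 2.2, applied in the variable $\log x$, it is a constant $\psi_\infty$.

Now take one step from $y_j$. Almost surely, $y_js'\to\gamma t^2/|1+t^2-\gamma|$ under $P_{\varepsilon_j}$, and $y_js'\to\gamma$ under $P_0$. In both cases $\Psi_j(s')\to\psi_\infty$ almost surely. These variables are bounded in $L^2$ by Step 1 and (6). Both expectations therefore tend to $\psi_\infty$, and $\phi_{\varepsilon_j}(t_j)\to0$. ∎

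We regard $\omega_\varepsilon$ as a stationary law on $\mathcal X$, and write $U,\dot U,G$ for its associated functions.

**Lemma 3.7.** *We have $\chi(\omega_\varepsilon)=-c\varepsilon+o(\varepsilon)$. For all small $\varepsilon>0$, the following hold.*

(i) *$G(\varepsilon^2)=G(1)=0$, $G<0$ on $(\varepsilon^2,1)$, and $\dot U(\varepsilon^2)<0<\dot U(1)$.*

(ii) *If $\Pi\in\mathcal S$ is carried by $\mathcal E$ and $G_\Pi(\varepsilon^2),G_\Pi(1)\le0$, then $\Pi$ is one of the laws $\omega_\varepsilon$.*

*Proof.* The logarithms of the two atom masses are $\omega_\varepsilon$-integrable. Their expected increments vanish by stationarity, so
$$U(\varepsilon^2)=U(1)=\chi(\omega_\varepsilon). \tag{7}$$
Apply Lemma 3.4(iii) to $\phi_\varepsilon(t)=k\big((1+\varepsilon^2t^2)/(1+t^2)\big)$. By Lemma 3.2(ii), we obtain $U(\varepsilon^2)=-c\varepsilon+o(\varepsilon)$.

*An expansion of $G$.* Let $\lambda\in[\varepsilon^2,1]$ vary with $\varepsilon$, and consider
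$$\phi_\varepsilon(t)=k\big(\lambda/m_\varepsilon(\varepsilon t)\big)-k\big(\lambda/m_0(\varepsilon t)\big).$$
The ratio of the two arguments is $1+t^{-2}$, so (5) holds by Lemma 3.2(i). Pass to a subsequence with $\lambda/\varepsilon^2\to\Lambda\in[1,\infty]$. Then $\phi_\varepsilon(t)$ tends locally uniformly to $k(\Lambda/(1+t^2))-k(\Lambda/t^2)$, or to $-\log(1+t^{-2})$ if $\Lambda=\infty$. In both cases the limit has integral $\pi(\beta(\Lambda)-1)$. Hence, uniformly in $\lambda$,
$$U(\lambda)=\omega_\varepsilon\varphi_\lambda+\pi p_0\varepsilon\big(\beta(\lambda/\varepsilon^2)-1\big)+o(\varepsilon). \tag{8}$$
Taking $\lambda=1$ and using (7), we find
$$\omega_\varepsilon\varphi_1=\pi p_0b\,\varepsilon+o(\varepsilon). \tag{9}$$

Put $a(\lambda)=(k(\lambda)-u(\lambda))/k(1)$. The function
$$\varphi_\lambda-u(\lambda)-a(\lambda)\varphi_1=(\varphi_\lambda-k(\lambda))-a(\lambda)(\varphi_1-k(1))$$
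has $\omega_0$-mean zero. By Lemma 3.2(i), its modulus is at most $Ks^{-1/4}$. Lemma 3.6, (8) and (9) now give, uniformly on $[\varepsilon^2,1]$,
$$G(\lambda)=u(\lambda)+\pi p_0\varepsilon\big[\beta(\lambda/\varepsilon^2)+b\,a(\lambda)-b\big]+o(\varepsilon). \tag{10}$$

*The range $[\varepsilon^2,\Lambda_0\varepsilon^2]$.* We claim that $\dot U<0$ here. Under (B2) this follows from Lemma 3.2(iv), since $\lambda/m_\varepsilon\le\Lambda_0$.

Under (B1), set $\Lambda_0=2$ and let $\lambda/\varepsilon^2\to\Lambda\in[1,2]$. Apply Lemma 3.4(iii) with $\max\{k_1,-N\}$ in place of $k_1$, and then let $N\to\infty$. By Lemmas 3.2(ii), 3.2(iii) and 2.4(iii),
$$\limsup\varepsilon^{-1}\dot U(\lambda)\le p_0\int_0^\infty k_1\Big(\frac\Lambda{1+t^2}\Big)dt=-\pi p_0\beta(\Lambda)<0.$$
This proves the claim. By (3), $G<0$ on $(\varepsilon^2,\Lambda_0\varepsilon^2]$.

*The range $[\Lambda_0\varepsilon^2,\frac12]$.* Here $u\le0$ and $\beta(\lambda/\varepsilon^2)\le\beta(\Lambda_0)<b$. Since $a(0+)=0$, (10) gives $G<0$ on $[\Lambda_0\varepsilon^2,\lambda_0]$ for some fixed $\lambda_0\in(0,\frac12)$ and all small $\varepsilon$.

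On $[\lambda_0,\frac12]$, under (B1), $u$ has a negative maximum and the other terms in (10) are $O(\varepsilon)$. Under (B2), the function $a=k/k(1)$ increases strictly on $(0,1]$ to $a(1)=1$. The bracket in (10) is then at most $b(a(\frac12)-1)+o(1)$. In both cases $G<0$.

*The range $[\frac12,1]$.* Under (B1), the derivative of $\lambda k(\lambda/m)$ is $\log(2\lambda/m-1)$ for $m<1$. So $\lambda G(\lambda)$ is convex on this range. It is negative at $\frac12$ and zero at $1$. Hence $G<0$ on $[\frac12,1)$ and $\dot U(1)>0$.

Under (B2), let $\zeta_\lambda(s)=k_1(\lambda/m_0(s))$. Differentiating $u=0$ gives $\omega_0\zeta_\lambda=0$. By Lemma 3.2(iv),
$$\dot U(\lambda)=\omega_\varepsilon\zeta_\lambda+O(\varepsilon^{3/2}),\qquad |\zeta_\lambda(s)-k_1(\lambda)|\le Ks^{-1/4}.$$
Apply Lemma 3.6 to $\zeta_\lambda-k_1(\lambda)\varphi_1/k(1)$. With (9), this yields
$$\dot U(\lambda)=2b\varepsilon\,\frac{k_1(\lambda)}{k(1)}+o(\varepsilon)$$
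uniformly on $[\frac12,1]$. Thus $\dot U>0$ there, and (i) is proved.

(ii) The law $\Pi$ is a convex combination of some $\omega_\varepsilon$ and the point masses at the absorbing states $\delta_{\varepsilon^2}$ and $\delta_1$. On these three laws, $G_\Pi(\varepsilon^2)+G_\Pi(1)$ takes the values
$$0,\qquad k(\varepsilon^{-2})-k(1),\qquad k(\varepsilon^2)-k(1).$$
The last two are positive for small $\varepsilon$, so their coefficients vanish. ∎

### General spectra

**Lemma 3.8.** *There is $\kappa_0$, depending only on $q$, with the following property. If $\Pi$ is an extreme point of $\mathcal S$, then $\Pi$-almost all $\nu$ have the same support $S$. If $\max S/\min S\ge\kappa_0$, then $S$ has exactly two points.*

*Proof.* For an open interval $O$, both $\{\nu:\nu(O)>0\}$ and its complement are absorbing, because $\gamma$ has no atoms. By extremality they have $\Pi$-measure $0$ or $1$. Using intervals with rational ends, we obtain the first assertion.

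Rescale so that $\min S=\varepsilon^2$ and $\max S=1$, with $\varepsilon$ small. From now on $\Sigma=[\varepsilon^2,1]$.

*Step 1: $\operatorname{supp}\Pi$ contains a measure $\nu_*\in\mathcal E$ with two positive atoms.* Since $q>0$ on $(0,1)$, stationarity and continuity show that
$$\nu\in\operatorname{supp}\Pi,\quad 0<\tau<1/m(\nu)\qquad\Longrightarrow\qquad\nu^\tau\in\operatorname{supp}\Pi. \tag{11}$$
Fix $\nu\in\operatorname{supp}\Pi$ with support $S$. Let $\nu_{n,j}$ be the normalization of $Q_{n,j}^2\nu$, where
$$Q_{n,j}(\lambda)=(1-\lambda/2)^n(1-3\lambda)^j.$$
As $j\to\infty$, $\nu_{n,j}\to\delta_1$. Let $j(n)$ be the least $j\ge0$ with $m(\nu_{n,j+1})\ge\frac13$.

We have $|Q_{1,1}|\le1$ on $[0,1]$. Hence, for $n\ge4$ and $j\le\frac34n+1$,
$$|Q_{n,j}|\le(7/8)^{n/4-1}\ \text{ on }[\tfrac14,1],\qquad |Q_{n,j}|\ge(1-6\varepsilon^2)^{2n}\ \text{ on }[\varepsilon^2,2\varepsilon^2].$$
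For small $\varepsilon$, it follows that $\nu_{n,j}([\frac14,1])\to0$ uniformly in these $j$. Thus, for large $n$, $j(n)\ge\frac34n$ and $m(\nu_{n,j})<\frac13$ for all $j\le j(n)$. Applying (11) first with $\tau=\frac12$ and then with $\tau=3$, we get $\nu_{n,j(n)}\in\operatorname{supp}\Pi$.

The derivative of $\log|Q_{n,j(n)}|$ is at most $-n/2$ on $[\varepsilon^2,\frac13)$. It is at least $\frac32j(n)-n\ge n/8$ on $(\frac13,1]$. Both ends of $\Sigma$ belong to $S$, so every limit point $\nu_*$ of $(\nu_{n,j(n)})$ lies in $\mathcal E$. Its mean is at most $\frac13$, and after a step with $\tau=3$ its mean is at least $\frac13$. It is therefore neither of the two Dirac measures.

*Step 2: a robust form of Lemma 3.7.* Put
$$E_-=[\varepsilon^2,\varepsilon^2+\eta],\qquad E_+=[1-\eta,1],\qquad O_\eta=(\varepsilon^2+2\eta,\,1-2\eta).$$
We claim that, for all small $\eta>0$, every law $\Xi$ on $\mathcal X$ with
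$$d(\Xi,\mathcal S)\le\eta,\qquad\int\nu(O_\eta)\,\Xi(d\nu)\le\eta,\qquad\min_{E_-}G_\Xi\le\eta^2,\qquad\min_{E_+}G_\Xi\le\eta^2 \tag{12}$$
satisfies $G_\Xi\le-2\eta^2$ on $O_\eta$.

Otherwise there are $\eta_j\to0$, laws $\Xi_j$ satisfying (12), and $\lambda_j\in O_{\eta_j}$ with $G_{\Xi_j}(\lambda_j)>-2\eta_j^2$. We may assume that $\Xi_j\to\Xi$ and $\lambda_j\to\lambda$. By (12) and Lemma 3.7(ii), $\Xi$ is one of the laws $\omega_\varepsilon$. Since $G_\Xi(\lambda)\ge0$, the point $\lambda$ is an end of $\Sigma$.

Choose $\lambda_j'$ in the corresponding set $E_\pm$ with $G_{\Xi_j}(\lambda_j')\le\eta_j^2$. Then $|\lambda_j-\lambda_j'|\ge\eta_j$. Use (3), the signs in Lemma 3.7(i), and the upper semicontinuity of $\dot U$ at $\varepsilon^2$ or its continuity at $1$. They give a constant $a_0>0$ such that, for large $j$,
$$G_{\Xi_j}(\lambda_j)\le G_{\Xi_j}(\lambda_j')-a_0\eta_j\le\eta_j^2-a_0\eta_j .$$
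This contradicts the choice of $\lambda_j$.

*Step 3: escape.* Suppose that $S$ has a third point. Choose $\eta\le\frac14$ so small that Step 2 applies and $O_\eta$ meets $S$. Let $\alpha>0$ be smaller than both atoms of $\nu_*$, and take $N$ from Lemma 3.3 with $\delta=\eta^2$.

By (2), $w_n\le\prod_{j<n}4\varepsilon^{-4}(1-\gamma_j)^{-2}$. So there is $\eta'\in(0,\eta)$ such that, whenever $\nu_0(O_\eta)\le\eta'$, with probability at least $\frac34$ we have $\nu_n(O_\eta)\le\eta$ for all $n<N$.

Let $\nu_0$ satisfy
$$\nu_0(E_-)\ge\alpha,\qquad\nu_0(E_+)\ge\alpha,\qquad\nu_0(O_\eta)\le\eta'. \tag{13}$$
With probability at least $\frac12$, the preceding event occurs and the conclusions of Lemma 3.3 hold for both $E_-$ and $E_+$. On this event, suppose that $n\ge N$ and $\nu_j(O_\eta)\le\eta$ for all $j<n$. Then $\Pi_n$ satisfies (12). Step 2 and Lemma 3.3(ii) give
$$\nu_n(O_\eta)\le e^{-2n\eta^2}\nu_0(O_\eta)\le\eta.$$
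By induction this holds for all $n\ge N$, so $\nu_n(O_\eta)\to0$.

The set (13) is a neighbourhood of $\nu_*$, and so has positive $\Pi$-measure. For the stationary chain with initial law $\Pi$, we conclude that $\nu_n(O_\eta)\to0$ with positive probability. This is impossible, since these variables are identically distributed and almost surely positive. ∎

We can now prove the main theorem.

**Theorem 3.9.** *Assume Condition B and let $c=\pi p_0(1-b)$, so that*
$$c>0.58\ \text{ under (B1)},\qquad c=2-2\,\mathbb E\sqrt{1-\gamma}\ \text{ under (B2)}.$$
*There is a function $r:[1,\infty)\to(0,\infty)$, depending only on $q$, with*
$$\lim_{\kappa\to\infty}\sqrt\kappa\,r(\kappa)=c,$$
*such that the following statements hold for Algorithm 3.1 under Condition A, for every $x_0\notin\Gamma$ and $\hat x=P_\Gamma x_0$.*

(i) *Almost surely, $\displaystyle\limsup_{n\to\infty}\tfrac1n\log\|x_n-\hat x\|\le-r(\kappa)$.*

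(ii) *For every $\delta>0$ there is $N$, depending only on $\delta$, $\kappa$ and $q$, such that with probability at least $1-\delta$,*
$$\|x_n-\hat x\|\le e^{-(r(\kappa)-\delta)n}\|x_0-\hat x\|\qquad\text{for all }n\ge N.$$

(iii) *The constant $c$ is sharp. Suppose that the nonzero spectrum of $M$ is $\{\mu,L\}$ and that $x_0-\hat x$ has nonzero components in both eigenspaces. Then, almost surely,*
$$\liminf_{n\to\infty}\tfrac1n\log\|x_n-\hat x\|\ge-\frac{c+o(1)}{\sqrt\kappa},$$
*where the term $o(1)$ depends only on $\kappa$ and $q$, and tends to zero as $\kappa\to\infty$.*

*Proof.* Take $\Sigma=[1/\kappa,1]$ and define $r(\kappa)=-\max_{\Pi\in\mathcal S}\chi(\Pi)$. The maximum is attained at an extreme point $\Pi$. Let $S$ be as in Lemma 3.8 and put $\kappa'=\max S/\min S\le\kappa$.

Let $\Phi(\nu)=\int\lambda^{-1}\nu(d\lambda)$. For $\nu$ with support $S$ and $\tau=\gamma/m(\nu)$,
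$$Z(\nu,\tau)\Phi(\nu^\tau)=\Phi(\nu)-\frac{\gamma(2-\gamma)}{m(\nu)}\le\Big(1-\frac{\gamma(2-\gamma)}{\kappa'}\Big)\Phi(\nu).$$
Taking logarithms and using stationarity, we get
$$\chi(\Pi)\le-\frac{\mathbb E[\gamma(2-\gamma)]}{2\kappa'}<0. \tag{14}$$

Let $0<\delta<c$. By Lemmas 3.7 and 3.8, there is $\kappa_\delta$ such that $\kappa'\ge\kappa_\delta$ implies
$$\chi(\Pi)\le-\frac{c-\delta}{\sqrt{\kappa'}}\le-\frac{c-\delta}{\sqrt\kappa}.$$
If $\kappa'<\kappa_\delta$, then (14) gives the same final bound once $\kappa$ is large. Hence $\liminf\sqrt\kappa\,r(\kappa)\ge c$. For $\varepsilon=\kappa^{-1/2}$ the law $\omega_\varepsilon$ belongs to $\mathcal S$, so Lemma 3.7 also gives $\limsup\sqrt\kappa\,r(\kappa)\le c$.

Part (ii) follows from (2), Lemma 3.3(i), the uniform continuity of $\chi$, and the inequalities
$$\sqrt\mu\,\|x_n-\hat x\|\le\|v_n\|\le\sqrt L\,\|x_n-\hat x\|.$$
Part (i) follows from (ii) by letting $\delta\to0$.

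For (iii), apply Lemma 3.3 with $E$ equal to each of the two atoms. Almost surely, every limit point of $(\Pi_n)$ satisfies the hypotheses of Lemma 3.7(ii). Its value of $\chi$ is therefore $-c\varepsilon+o(\varepsilon)$, and Lemma 3.3(i) completes the proof. ∎

The almost sure bound does not require exact steps.

**Theorem 3.10.** *Assume Condition B. Let $M$ be a self-adjoint operator with spectrum in $[\mu,L]\subset(0,\infty)$, and let $\kappa=L/\mu$. Let $v_n$ be a measurable function of $\gamma_0,\dots,\gamma_{n-1}$, and suppose that*
$$\Big\|v_{n+1}-v_n+\gamma_n\frac{\|v_n\|^2}{\langle Mv_n,v_n\rangle}Mv_n\Big\|\le e_n\|v_n\|,\qquad e_n\to0\ \text{ almost surely}.$$
*If $v_n=0$, the sequence stays at $0$. Then $\limsup\frac1n\log\|v_n\|\le-r(\kappa)$ almost surely.*

*Proof.* Define $\nu_n,\tau_n,Z_n,\Pi_n$ as before, with $\nu_n=\delta_\mu$ if $v_n=0$, and put $\nu_n'=\nu_n^{\tau_n}$. It suffices to argue on the event that no $v_n$ vanishes.

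Since $Z_n\ge(1-\gamma_n)^2$, the total variation norm of $\nu_{n+1}-\nu_n'$ is at most $4e_n/|1-\gamma_n|$. The indices with $|1-\gamma_n|\le\delta$ have asymptotic frequency $O(\delta)$. Hence, almost surely,
$$\frac1n\sum_{j<n}|f(\nu_{j+1})-f(\nu_j')|\to0\qquad\text{for all }f\in C(\mathcal X).$$
The variables $f(\nu_j')-Pf(\nu_j)$ are bounded martingale differences. Using a countable dense set of functions $f$, we see that almost surely every limit point of $(\Pi_n)$ is stationary. Thus $\limsup\chi(\Pi_n)\le-r(\kappa)$.

Finally,
$$\log\frac{\|v_{n+1}\|}{\|v_n\|}\le\frac12\log Z_n+\log\Big(1+\frac{e_n}{|1-\gamma_n|}\Big).$$
By Lemma 2.3, the averages of the first term differ from $\chi(\Pi_n)$ by $o(1)$. For every $\delta>0$, the averages of the second term have upper limit at most $\mathbb E\log(1+\delta/|1-\gamma|)$. This tends to zero with $\delta$. ∎

## 4. Applications

### 4.1. Randomly relaxed steepest descent

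Let $M$ be self-adjoint with spectrum in $[\mu,L]\subset(0,\infty)$, and let $\hat x$ minimize $\frac12\langle Mx,x\rangle-\langle y,x\rangle$. The method of Raydan and Svaiter [21] is
$$x_{n+1}=x_n-\gamma_n\frac{\|v_n\|^2}{\langle Mv_n,v_n\rangle}v_n,\qquad v_n=Mx_n-y. \tag{15}$$

**Corollary 4.1.** *Under Condition B, conclusions* (i)–(iii) *of Theorem 3.9 hold for (15), for every $x_0\ne\hat x$. In particular, if $\gamma_n$ is uniform on $(0,2)$ and $\kappa=L/\mu$ exceeds an absolute constant, then almost surely*
$$\limsup_{n\to\infty}\|x_n-\hat x\|^{1/n}\le e^{-0.58/\sqrt\kappa}.$$

*Proof.* The gradients $v_n$ satisfy (1), and $\mu\|x_n-\hat x\|\le\|v_n\|\le L\|x_n-\hat x\|$. The proof of Theorem 3.9 applies. ∎

### 4.2. Polyak's stepsize and split minimization

**Theorem 4.2.** *Let $f:H_1\to\mathbb R$ be convex with a Lipschitz gradient, and let $\hat x$ be a minimizer. Suppose that $\nabla f$ has a Fréchet derivative $M$ at $\hat x$, with spectrum in $[\mu,L]\subset(0,\infty)$. Assume* (B2). *Then, for every $x_0$, the iteration*
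$$x_{n+1}=x_n-\rho_n\frac{f(x_n)-f(\hat x)}{\|\nabla f(x_n)\|^2}\nabla f(x_n),$$
*kept constant if it reaches $\hat x$, satisfies $\limsup\frac1n\log\|x_n-\hat x\|\le-r(L/\mu)$ almost surely.*

*Proof.* Assume $f(\hat x)=0$, and let $L_f$ be a Lipschitz constant of $\nabla f$. Convexity and the inequality $\|\nabla f\|^2\le2L_ff$ give
$$\|x_{n+1}-\hat x\|^2\le\|x_n-\hat x\|^2-\frac{\rho_n(2-\rho_n)}{2L_f}f(x_n).$$
Almost surely $\sum\rho_n(2-\rho_n)=\infty$, so $\liminf f(x_n)=0$. By convexity and the positivity of $M$, on bounded sets $f$ is at least a positive multiple of $\|x-\hat x\|^2$. Since $\|x_n-\hat x\|$ is nonincreasing, $x_n\to\hat x$ almost surely.

Put $v_n=M^{1/2}(x_n-\hat x)$. Then
$$\nabla f(x_n)=M^{1/2}v_n+o(\|v_n\|),\qquad f(x_n)=\tfrac12\|v_n\|^2(1+o(1)).$$
The stepsize is therefore $\gamma_n(1+o(1))\|v_n\|^2/\langle Mv_n,v_n\rangle$, and Theorem 3.10 applies. ∎

Consider now the split minimization problem $B_i=\partial f_i$, where $f_1,f_2$ are proper, convex and lower semicontinuous with minimum value zero, and let $\hat x\in\Gamma$. The function
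$$f(x)=\min_z\big\{f_1(z)+\tfrac12\|x-z\|^2\big\}+\min_y\big\{f_2(y)+\tfrac12\|Ax-y\|^2\big\}$$
is convex and nonnegative, vanishes exactly on $\Gamma$, and has the Lipschitz gradient $F+H$. Replace $g+h$ by $f$ in Algorithm 3.1. Under (B2), Theorem 4.2 applies to the resulting method whenever $F+H$ has a strongly positive Fréchet derivative at $\hat x$.

## 5. Examples

**Example 5.1** (Values of $c$). The densities $q(t)=j(j+1)t^{j-1}(1-t)$ on $(0,1)$, with $j\ge2$, satisfy (B2). For $j=2$ we get $c=22/35$. In general, Jensen's inequality gives
$$c\ge2-2\sqrt{2/(j+2)}.$$
So for each $\delta>0$ there is a law whose exponent is at least $(2-\delta)/\sqrt\kappa$ for all sufficiently large $\kappa$. The threshold for $\kappa$ depends on the law. If instead laws satisfying (B2) concentrate at Polyak's value $\rho=1$, then $c$ tends to $2-\sqrt2$.

**Example 5.2** (A constant parameter can be slow). Fix $\rho_n=2\gamma\in(0,4)$, let $\kappa$ be large, and let $M$ have the two eigenvalues $\mu$ and $L$. Choose $v_0$ with $m(\nu_0)=\gamma(\mu+L)/2$. Then $\tau_0=2/(\mu+L)$, and the two components are multiplied by $\pm(\kappa-1)/(\kappa+1)$. Hence $\nu_n=\nu_0$ for all $n$, and the exponent is $\log\frac{\kappa+1}{\kappa-1}\sim2/\kappa$. Compare [11].

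**Example 5.3** (The simultaneous form matters). Let $A=I$ on $\mathbb R^2$, and let $C$ and $D$ be lines through the origin at a small angle $\vartheta$. Then $\kappa=\cot^2(\vartheta/2)$. Started on $C$, Algorithm 1.1 gives
$$x_{n+1}=\big(1-\tfrac12\rho_n\sin^2\vartheta\big)x_n.$$
Since $\sin^2\vartheta\le4/\kappa$, its exponent is $O(1/\kappa)$ for every choice of $\rho_n\in(0,4)$. Algorithm 3.1 uses the same two projections, and under Condition B its exponent is almost surely at least $(c+o(1))/\sqrt\kappa$.

## 6. Conclusion

With random relaxation as in Condition B, the self-adaptive stepsize attains an asymptotic exponent of at least $(c+o(1))/\sqrt\kappa$ on consistent affine split problems with finite condition number. It needs no inertia and no spectral information, and $c$ can be brought arbitrarily close to the conjugate gradient value. The same analysis covers randomly relaxed steepest descent on quadratics and, under (B2), Polyak's stepsize at nondegenerate minimizers of smooth convex functions.

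Two questions remain open. The number $N$ in Theorem 3.9(ii) is independent of the dimension, but it comes from compactness, and a polynomial bound in $\kappa$ would be of interest. We also do not know whether a constant $\rho<2$ gives the same acceleration from almost every starting point in finite dimensions.
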